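# Asymptotically Exact Parameter Choice and Noise Calibration for L¹ Data Fitting with Dense Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a parameter choice rule for L¹ data fitting with a quadratic penalty can come to the best parameter for the given data. If all impulses exceed an explicit threshold, the discrepancy principle with the exact noise level loses nothing. We then corrupt each sample on a dyadic grid independently, with any fixed probability $r<1$, by an impulse of symmetric sign. For a class of finitely smoothing operators, the ratio of the discrepancy error to the best error tends to one in probability under grid refinement, for every nonzero solution and every amplitude law. We also determine the order of the best error. The ratio result holds for injective operators with smooth kernels as well, provided the amplitudes have a bounded density. For the finitely smoothing class, under one more regularity condition and a power bound on the probability of small impulses, we estimate the noise level from the data so accurately that the limit one is preserved. In contrast, for integrable noise the balancing principle with a fixed weight can converge only under a source condition.

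**Key words.** L¹ data fitting, impulsive noise, discrepancy principle, noise calibration, oracle inequality, balancing principle

**AMS subject classifications.** 65J20, 65J22, 62G35

## 1. Introduction.

We consider the recovery of $x^\dagger\in L^2(\Omega)$ from samples

$$y_i^\delta=(Kx^\dagger)(t_i)+\xi_i,\qquad i=1,\dots,n,$$

where $K$ is a smoothing linear operator. The noise is impulsive: some of the $\xi_i$ vanish, and the others may be large. Its level is $\delta=\frac1n\sum_i|\xi_i|$. Following Clason, Jin, and Kunisch [4], we approximate $x^\dagger$ by the solution $x_\alpha$ of

$$(\mathcal P)\qquad \min_{x\in L^2}\ \frac1n\sum_{i=1}^n|(Kx)(t_i)-y_i^\delta|+\frac\alpha2\|x\|^2 .$$

No rule for choosing $\alpha$ can do better than

$$e_{\rm opt}=\inf_{\alpha>0}\|x_\alpha-x^\dagger\|.$$

Tables 3 and 6 of [4] show two striking features. The optimal error does not change in any printed digit when the impulses are scaled by a factor of nine. Also, in all rows but one, the discrepancy principle with the exact $\delta$ comes within 25% of it, even when 90% of the data are corrupted. The authors interpret the second observation as optimality of the rate. We ask whether the loss factor is in fact *one*, and whether $\delta$ can be calibrated from the data well enough to keep it so.

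The available theory does not reach this regime. The rates in [4] require $\delta\to0$. The sharper bounds of Hohage and Werner [7] and König, Werner, and Hohage [10] require the measure of the corrupted set to tend to zero. Bätz and Werner [1] obtain optimal rates for discretized white Gaussian noise. Recovery despite a majority of outliers is known in finite-dimensional regression [5, 16]. Heuristic rules for convex regularization have been analyzed for $\delta\to0$ under conditions on the noise [8, 9]. Asymptotic optimality with constant one is classical for cross-validation and risk estimation with linear estimators [2, 12, 13], a setting in which the discrepancy principle oversmooths [14]. We know of no such result for L¹ fitting of inverse problems.

The closest work in method is that of Oymak and Hassibi [15]. They bound the error of proximal denoising by a distance to a subdifferential or its cone, and show that the bound is attained in mean square as a Gaussian perturbation vanishes. Section 2 adapts their geometry, with the fitting term as the nonsmooth function and $-x^\dagger$ as the perturbation. The main difficulty here is a lower bound for the realized error, uniformly in $\alpha$, when the noise law is fixed and impulses can be arbitrarily small.

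We obtain three results. First, the discrepancy principle is exactly optimal for sufficiently large impulses (Theorem 2.2). For random impulses of any density $r<1$ it is asymptotically so, under the alternative hypotheses of Theorem 3.1. Second, for finitely smoothing operators satisfying (A1)–(A3) below and noise satisfying (N1)–(N2), a rule that uses only the data and the smoothing order has error $(1+o_P(1))e_{\rm opt}$ (Theorem 4.2). It needs no source condition and no moments of the noise. Third, for integrable noise of fixed density, convergence of the balancing principle of [4] forces a source condition with an explicit bound (Proposition 4.3).

Section 2 contains the deterministic analysis and section 3 treats random impulses. Section 4 is concerned with rules that do not know $\delta$. In section 5 we return to the test problems of [4].

## 2. Properties of minimizers.

### 2.1. The sign cone.

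In this section, $X$ is any real Hilbert space, $S:X\to\mathbb R^n$ is bounded and linear, and $y^\delta=Sx^\dagger+\xi$. In $(\mathcal P)$ we have $X=L^2(\Omega)$ and $Sx=((Kx)(t_i))_i$. On $\mathbb R^n$ we use

$$\langle p,f\rangle_n=\frac1n\sum_ip_if_i,\qquad |f|_1=\frac1n\sum_i|f_i|,\qquad |f|_\infty=\max_i|f_i|,$$

and $S^*$ is the adjoint for this inner product. Fix $\kappa>0$ with $|Sv|_\infty\le\kappa\|v\|$ for all $v$.

Write $v_\alpha=x_\alpha-x^\dagger$ and $s_i=\operatorname{sign}\xi_i\in\{-1,0,1\}$. The optimality conditions (cf. [4, Thm. 2.5]) give a dual solution with

$$\alpha x_\alpha=S^*p_\alpha,\qquad |p_\alpha|_\infty\le1,\tag{2.1}$$

where $p_{\alpha,i}$ is the sign of $\xi_i-(Sv_\alpha)_i$ whenever this number is nonzero. Hence $p_{\alpha,i}=s_i$ at every corrupted index outside

$$O_\alpha=\{i:\ 0<|\xi_i|\le|(Sv_\alpha)_i|\}.$$

This suggests considering the face $B=\{p:|p|_\infty\le1,\ p_i=s_i\text{ if }s_i\neq0\}$ of the dual constraint set, and the functional

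$$N(f)=\max_{p\in B}\langle -p,f\rangle_n=\frac1n\sum_{s_i=0}|f_i|-\langle s,f\rangle_n .$$

Inspecting each coordinate shows that

$$|f-\xi|_1-\delta=N(f)+\frac2n\sum_{s_i\ne0}(s_if_i-|\xi_i|)_+\ \ge\ N(f).\tag{2.2}$$

The *sign cone* $\Gamma=\{\tau S^*p:\tau\ge0,\ p\in B\}$ is convex and finitely generated, hence closed. Let $x_*=\tau_*S^*p_*$, with $\tau_*\ge0$ and $p_*\in B$, be the projection of $x^\dagger$ onto $\Gamma$. Put

$$v_*=x_*-x^\dagger,\qquad e_*=\|v_*\|.$$

These objects depend on the noise only through $s$.

**Lemma 2.1.** *We have $N(Sv_*)\le0$ and $\langle x^\dagger,v_*\rangle=-e_*^2$. Moreover, for all $v\in X$ and $\alpha>0$,*

$$-\langle x^\dagger,v\rangle\le\langle v_*,v\rangle+\tau_*N(Sv),\tag{2.3}$$

$$e_*\|v_\alpha\|\ge e_*^2-\frac2{\alpha n}\sum_{i\in O_\alpha}|(Sv_*)_i|.\tag{2.4}$$

*Proof.* The projection onto a cone satisfies $\langle v_*,x_*\rangle=0$ and $\langle v_*,g\rangle\ge0$ for $g\in\Gamma$. This gives the first two assertions. Inequality (2.3) follows from $x^\dagger=\tau_*S^*p_*-v_*$.

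By (2.1), $\langle v_\alpha,v_*\rangle=e_*^2+\alpha^{-1}\langle p_\alpha,Sv_*\rangle_n$. Replacing $p_{\alpha,i}$ by $s_i$ on $O_\alpha$ changes each entry by at most 2 and produces some $p\in B$. Since $\langle p,Sv_*\rangle_n\ge0$, we obtain (2.4). ∎

### 2.2. Discrepancy principle.

For $\Delta\ge\Delta_0:=\min_x|Sx-y^\delta|_1$, let $x[\Delta]$ be the element of least norm with $|Sx-y^\delta|_1\le\Delta$, and set

$$e(\Delta)=\|x[\Delta]-x^\dagger\|.$$

This is Morozov's principle with target $\Delta$. Indeed, if $\Delta_0<\Delta<|y^\delta|_1$, then $x[\Delta]=x_\alpha$ for a solution $\alpha$ of $|Sx_\alpha-y^\delta|_1=\Delta$. In the remaining cases, $x[\Delta]$ is the limit of $x_\alpha$ as $\alpha\to0$ or $\alpha\to\infty$. In particular, $e_{\rm opt}\le e(\Delta)$.

**Theorem 2.2.** *We always have $e_{\rm opt}\le e(\delta)\le e_*$. If every nonzero $\xi_i$ satisfies $|\xi_i|>\kappa e_*$, then*

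$$e_{\rm opt}=e(\delta)=e_*\qquad\text{and}\qquad x[\delta]=x_*.$$

*Proof.* Let $v=x[\delta]-x^\dagger$. Since $x^\dagger$ is feasible, $\langle x[\delta],-v\rangle\ge0$. By (2.2), $N(Sv)\le0$. Thus (2.3) gives

$$\|v\|^2\le-\langle x^\dagger,v\rangle\le\langle v_*,v\rangle,$$

and therefore $\|v-v_*\|^2\le e_*^2-\|v\|^2$. In particular, $e(\delta)\le e_*$.

Now assume the condition on $\xi$. If $\|v_\alpha\|<e_*$ for some $\alpha$, then $O_\alpha$ is empty. Hence $x_\alpha\in\Gamma$, contradicting the definition of $e_*$. So $e_{\rm opt}=\|v\|=e_*$, and $v=v_*$. ∎

Above the threshold, the best reconstruction is thus independent of the amplitudes of the impulses.

## 3. Dense random impulses.

### 3.1. Asymptotic optimality.

From now on, $\Omega=(0,1)^d$, $h=2^{-J}$, and the $t_i$ are the midpoints of the $n=h^{-d}$ cells of side $h$. We fix $x^\dagger\in L^2(\Omega)\setminus\{0\}$ and let $J\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P$ and $o_P$ have their usual meaning, and $c,C>0$ are constants independent of $n$.

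Let $m>d/2$ be an integer, and let $K^*$ denote the adjoint in $L^2(\Omega)$. We shall use the following assumptions.

- **(A1)** $K:L^2(\Omega)\to H^m(\Omega)$ is bounded and injective.
- **(A2)** The range of $K$ contains $H_0^m(\Omega)$.
- **(A3)** $KK^*:L^2(\Omega)\to H^{2m}(\Omega)$ is bounded.
- **(N1)** The $\xi_i$ are independent with a common law that does not depend on $n$, and $\mathbb P(\xi_i>0)=\mathbb P(\xi_i<0)=r/2$ with $0<r<1$.
- **(N2)** The function $\eta(t)=\mathbb P(0<|\xi_1|\le t)$ satisfies $\eta(t)\le Ct^\gamma$ for some $\gamma\in(0,1]$.

Note that $\eta(t)\to0$ as $t\to0$ for every law, and that $\delta$ does not tend to zero. By (A1), $\kappa$ can be chosen independently of $n$.

We measure the smoothness of $x^\dagger$ by

$$\mathcal D(t)=\inf_{w\in L^\infty}\big\{\|x^\dagger-K^*w\|+t\|w\|_{L^\infty}\big\}.$$

This is positive for $t>0$. It tends to zero as $t\to0$, because injectivity of $K$ makes $K^*L^\infty$ dense. Under the source condition $x^\dagger=K^*w$, $w\in L^\infty$, used in [4], we have $\mathcal D(t)\le t\|w\|_{L^\infty}$.

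**Theorem 3.1.** *Assume (A1) and (N1). Then $e(\delta)\le e_*=O_P(\mathcal D(h^m))$. Moreover,*

$$e_{\rm opt}\ge(1-o_P(1))\,e_*,\qquad\text{and hence}\qquad e(\delta)\le(1+o_P(1))\,e_{\rm opt},$$

*in each of the following cases.*

*(a) $\eta(t)=0$ for some $t>0$. In this case $e(\delta)=e_{\rm opt}$ w.h.p.*

*(b) (A2) holds. In this case also $e_{\rm opt}\ge c\,\mathcal D(h^m)$ w.h.p.*

*(c) $m\ge2d$, and (N2) holds with $\gamma=1$.*

The proof needs two sampling estimates, which we derive next.

### 3.2. Sampling estimates.

Recall the Bramble–Hilbert lemma. If $Q$ is a cube of side $\ell$, $j>d/2$ is an integer, and $u\in H^j(Q)$, then some polynomial $q$ of degree less than $j$ satisfies

$$\|u-q\|_{L^\infty(Q)}\le C\ell^j|Q|^{-1/2}|u|_{H^j(Q)}.\tag{3.1}$$

Let $\Pi$ be the space of polynomials of degree less than $2m$. Let $Q$ be a dyadic cube of side $2^kh$. If $k\ge1$, its grid points split into two *parity classes* according to the parity of their position in the first coordinate direction. Let $I$ index either all grid points of $Q$ or one parity class, and define

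$$N_I(f)=\frac1{|I|}\sum_{i\in I}\big(\mathbf 1_{\{s_i=0\}}|f(t_i)|-s_if(t_i)\big).$$

This functional is 1-Lipschitz in the supremum norm on $Q$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Assume (N1). There are $c_0,c,C>0$, depending only on $d,m,r$, such that with probability at least $1-C\exp(-c2^{kd})$,*

$$N_I(q)\ge c_0\|q\|_{L^\infty(Q)}\quad\text{for all }q\in\Pi.\tag{3.2}$$

We call $I$ *good* if (3.2) holds, and we call $Q$ good if the set of all its grid points is good. Cubes of one fixed size would cost a logarithm in the next estimate. We avoid this by adapting their size to the sample, an idea used for exact data in [11].

**Lemma 3.3.** *Assume (A1) and (N1). There are $C_0>0$ and random variables $Z_n=O_P(1)$, depending on the noise only through $s$, such that if $\Omega$ is good (which holds w.h.p.), then*

$$\|Kv\|_{L^1}+|Sv|_1\le C_0N(Sv)+Z_nh^m\|v\|\quad\text{for all }v\in L^2.\tag{3.3}$$

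*Proof.* Starting from $\Omega$, subdivide a cube whenever its side exceeds $h$ and all its $2^d$ children are good. This ends in a partition $\mathcal Q$ into good cubes. Each of them has side $h$ or a child that is not good. Write $\ell_Q$ for the side of $Q$ and put

$$V_n=\sum_{Q\in\mathcal Q}|Q|(\ell_Q/h)^{2m},$$

with $V_n=0$ if $\Omega$ is not good. The dyadic cubes of any one size have total volume one, so Lemma 3.2 gives

$$\mathbb EV_n\le1+C\sum_{k\ge1}2^{2mk}\exp(-c2^{(k-1)d})\le C.$$

Let $u=Kv$. On each $Q\in\mathcal Q$, with index set $I_Q$, apply (3.2) to the polynomial from (3.1) with $j=m$. This yields

$$c_0\|u\|_{L^\infty(Q)}\le N_{I_Q}(u)+C\ell_Q^m|Q|^{-1/2}|u|_{H^m(Q)}.$$

Multiply by $|Q|=|I_Q|/n$ and sum. The left side is then at least $\frac{c_0}2(\|u\|_{L^1}+|Sv|_1)$. By the Cauchy–Schwarz inequality, the right side is at most $N(Sv)+CV_n^{1/2}h^m|u|_{H^m}$. Now (A1) gives (3.3) with $Z_n=CV_n^{1/2}$. ∎

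The second estimate shows that the impulses force an error of at least a multiple of $h^m/\alpha$. Fix $a_0>0$ such that $\mathbb P(\xi_1>a_0)$ and $\mathbb P(\xi_1<-a_0)$ are both at least $r/4$.

**Lemma 3.4.** *Assume (A1), (A2), and (N1). W.h.p. there are an index set $A$ and $z\in L^2$ such that $|A|\ge rn/8$, $|\xi_i|>a_0$ on $A$, and*

$$(Sz)_i=s_i\mathbf 1_{\{i\in A\}},\qquad \langle x^\dagger,z\rangle\le0,\qquad\|z\|\le Ch^{-m}.$$

*On this event, with $C_1$ depending only on $K,d,m,r$,*

$$\tau_*h^m\le C_1e_*,\qquad\text{and}\qquad \alpha^{-1}h^m\le C_1\|v_\alpha\|\ \text{ whenever }\kappa\|v_\alpha\|\le a_0.\tag{3.4}$$

*Proof.* By the closed graph theorem, $K^{-1}:H_0^m\to L^2$ is bounded. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\chi(0)=1$, and put $\chi_i=\chi((\cdot-t_i)/h)$. Define

$$A=\{i:|\xi_i|>a_0,\ s_i\langle x^\dagger,K^{-1}\chi_i\rangle\le0\},\qquad z=K^{-1}\sum_{i\in A}s_i\chi_i .$$

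The events $\{i\in A\}$ are independent and have probability at least $r/4$. Hence $|A|\ge rn/8$ w.h.p. The $\chi_i$ have disjoint supports, so $\|\sum_As_i\chi_i\|_{H^m}\le Ch^{-m}$. The other properties of $z$ hold by construction.

If $x=\tau S^*p$ with $\tau\ge0$ and $p=s$ on $A$, then

$$Ch^{-m}\|x-x^\dagger\|\ge\langle x-x^\dagger,z\rangle\ge\tau\langle p,Sz\rangle_n\ge\tau r/8.$$

This applies to $x_*$. It also applies to $x_\alpha$ if $\kappa\|v_\alpha\|\le a_0$, since then $A\cap O_\alpha=\emptyset$. ∎

### 3.3. Proof of Theorem 3.1.

We work on the event that $\Omega$ is good, and may assume $e_*>0$. Lemma 2.1 and (3.3) give

$$\|Kv_*\|_{L^1}+|Sv_*|_1\le Z_nh^me_*.\tag{3.5}$$

For any $w\in L^\infty$ we have $e_*^2=-\langle x^\dagger-K^*w,v_*\rangle-\langle w,Kv_*\rangle$, and so

$$e_*\le\|x^\dagger-K^*w\|+Z_nh^m\|w\|_{L^\infty}.\tag{3.6}$$

This proves the first assertion. In particular, $e_*\to0$ in probability, and case (a) follows from Theorem 2.2.

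For the other cases it suffices to consider those $\alpha$ with $\|v_\alpha\|\le e_*$. For all of them, the normalized sum $\frac1n\sum_{O_\alpha}|(Sv_*)_i|$ in (2.4) is at most

$$W=\frac1n\sum_i\mathbf 1_{\{0<|\xi_i|\le\kappa e_*\}}|(Sv_*)_i|.$$

The point is that $v_*$ and $e_*$ are functions of $s$. Therefore

$$\mathbb E[W\mid s]\le\tfrac2r\,\eta(\kappa e_*)\,|Sv_*|_1 .$$

By (3.5) and Markov's inequality, $W\le Y_n\eta(\kappa e_*)h^me_*$ with $Y_n=O_P(1)$. Thus, simultaneously for all these $\alpha$,

$$\|v_\alpha\|\ge e_*-2Y_n\,\eta(\kappa e_*)\,\alpha^{-1}h^m.\tag{3.7}$$

*Case (b).* W.h.p. $\kappa e_*\le a_0$, so (3.4) gives $\alpha^{-1}h^m\le C_1e_*$. Then (3.7) yields

$$e_{\rm opt}\ge\big(1-2C_1Y_n\eta(\kappa e_*)\big)e_*=(1-o_P(1))e_*.$$

It remains to bound $e_*$ from below. Choose a bounded function $\vartheta$ on $(-\frac12,\frac12)^d$ with $\int\vartheta q=q(0)$ for all $q\in\Pi$. Let $w=\tau_*p_{*,i}\,\vartheta((\cdot-t_i)/h)$ on the $i$th cell. For $u=Kv$, estimate (3.1) on each cell gives

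$$\langle x_*-K^*w,v\rangle=\frac{\tau_*}n\sum_ip_{*,i}\Big(u(t_i)-\int\vartheta(t)\,u(t_i+ht)\,dt\Big)\le C\tau_*h^m\|v\|.$$

Since $\|w\|_{L^\infty}\le C\tau_*$, we conclude from (3.4) that $\mathcal D(h^m)\le e_*+C\tau_*h^m\le Ce_*$.

*Case (c).* If $\alpha\ge h^m/\sqrt{e_*}$, then (3.7) and (N2) give $\|v_\alpha\|\ge(1-CY_n\sqrt{e_*})e_*$.

If $\alpha<h^m/\sqrt{e_*}$, then (2.2) and the minimality of $x_\alpha$ give

$$N(Sv_\alpha)\le\frac\alpha2\big(\|x^\dagger\|^2-\|x_\alpha\|^2\big)\le\alpha\|x^\dagger\|e_*\le h^m\sqrt{e_*}\,\|x^\dagger\|.$$

By (3.3) and $n^2h^m\le1$, it follows that, uniformly in these $\alpha$,

$$|Sv_\alpha|_\infty\le n|Sv_\alpha|_1\le n^{-1}\big(C_0\|x^\dagger\|\sqrt{e_*}+Z_ne_*\big)=o_P(1/n).$$

On the other hand, the probability that some nonzero $|\xi_i|$ is at most $t/n$ does not exceed $n\eta(t/n)\le Ct$. Hence, w.h.p., $O_\alpha$ is empty for all these $\alpha$, and (2.4) gives $\|v_\alpha\|\ge e_*$. ∎

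## 4. Adaptive choice of the regularization parameter.

### 4.1. Sensitivity to the noise level.

The customary safety factor in the discrepancy principle cannot be used here. For $\theta>1$, the triangle inequality gives $e(\theta\delta)\ge\min\{(\theta-1)\delta/\kappa,\|x^\dagger\|\}$, which does not tend to zero. The next result identifies the accuracy that is needed. Under (A2) the map $S$ is onto, so $x[\Delta]$ is defined for all $\Delta\ge0$.

**Proposition 4.1.** *Assume (A1), (A2), and (N1). W.h.p., for all $\Delta\ge0$ with $|\Delta-\delta|\le a_0r/8$,*

$$e(\Delta)\le e_*+Ch^{-m}|\Delta-\delta|\qquad\text{and}\qquad Z_n\,e(\Delta)\ge C_0h^{-m}(\delta-\Delta).$$

*Proof.* Let $v=x[\Delta]-x^\dagger$. By (2.2), $N(Sv)\le\Delta-\delta$. The second inequality now follows from (3.3).

For the first, take $A$ and $z$ from Lemma 3.4 and set $v_0=\lambda z$ with $\lambda=n(\delta-\Delta)_+/|A|\le a_0$. Then $|Sv_0-\xi|_1=\min\{\delta,\Delta\}$, so $x^\dagger+v_0$ is feasible. Hence $\langle x^\dagger+v,v_0-v\rangle\ge0$. Using $\langle x^\dagger,v_0\rangle\le0$ and (2.3), we obtain

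$$\|v\|^2\le(e_*+\|v_0\|)\|v\|+\tau_*|\Delta-\delta|.$$

By Lemma 3.4, the right side is at most $(e_*+t)\|v\|+e_*t$ with $t=Ch^{-m}|\Delta-\delta|$. If $\|v\|\ge e_*$, this implies $\|v\|\le e_*+2t$. ∎

An estimate of $\delta$ with error $o_P(h^me_*)$ therefore suffices, while an underestimate much larger than $h^me_*$ destroys even the order of convergence. Under the source condition this scale is $h^{2m}$. It is smaller than $n^{-1}$, so knowing the law of the noise would not supply the required value.

### 4.2. Noise calibration.

We predict each sample from its neighbors and add up those residuals that are too large to be prediction errors. Because the prediction at $t_i$ does not use $y_i^\delta$, its errors at the corrupted points cancel to leading order. This use of sample splitting is akin to refitted cross-validation [6], and detecting impulses first is familiar from two-phase methods [3]. The threshold cannot be tied to a known scale, since $\mathcal D$ is unknown. We choose it by balancing it against the total size of the residuals below it.

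**Algorithm 1. Calibrated discrepancy principle** (for $n$ so large that $h<\ell\le1$).

1. Set $\Lambda=\exp\sqrt{\log n}$ and $\ell=2^kh$, where $\log^2n\le2^k<2\log^2n$.
2. For each dyadic cube $Q$ of side $\ell$ and each parity class $I$ of $Q$, minimize $\sum_{i\in I}|q(t_i)-y_i^\delta|$ over $q\in\Pi$. Take the minimizer of least $L^2(Q)$ norm, and let $\hat y_i$ be its values on the *other* class.
3. Set $\rho_i=|y_i^\delta-\hat y_i|$ and $G(a)=\frac1n\sum_i\rho_i\mathbf 1_{\{\rho_i\le a\}}$.
4. Let $\hat a$ be the largest $a\in[0,h^{1/2}]$ with $a\le\Lambda G(a)$.
5. Set $\hat\delta=|\rho|_1-G(\hat a)$ and return $x[\hat\delta]$.

Since $G$ is nondecreasing and takes finitely many values, the iteration $a\leftarrow\min\{h^{1/2},\Lambda G(a)\}$, started at $h^{1/2}$, decreases to $\hat a$ in finitely many steps. The algorithm uses neither $r$ nor $\gamma$, nor any information on $x^\dagger$.

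**Theorem 4.2.** *Assume (A1)–(A3), (N1), and (N2). Then, for every $x^\dagger\in L^2(\Omega)\setminus\{0\}$,*

$$|\hat\delta-\delta|=o_P\big(h^m\mathcal D(h^m)\big)\qquad\text{and}\qquad\frac{\|x[\hat\delta]-x^\dagger\|}{\inf_{\alpha>0}\|x_\alpha-x^\dagger\|}\longrightarrow1\quad\text{in probability}.$$

*Proof.* The second assertion follows from the first, Proposition 4.1, and Theorem 3.1(b). We prove the first in three steps. Write $y^\dagger=Kx^\dagger$ and $u_i=\hat y_i-y^\dagger(t_i)$, so that $\rho_i=|u_i-\xi_i|$.

*Step 1: the prediction error.* By Lemma 3.2, all parity classes in the algorithm are good with probability at least $1-Cn\exp(-c\log^2n)$. We work on this event.

Let $q^\dagger\in\Pi$ be a best uniform approximation of $y^\dagger$ on $Q$, with error $E_Q$, and let $\hat q$ be the fit on the class $I$. By (2.2) on $I$ and the minimality of $\hat q$,

$$N_I(\hat q-y^\dagger)\le\frac1{|I|}\sum_{i\in I}\big(|(q^\dagger-y^\dagger)(t_i)-\xi_i|-|\xi_i|\big)\le E_Q.$$

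Hence $c_0\|\hat q-q^\dagger\|_{L^\infty(Q)}\le N_I(\hat q-q^\dagger)\le2E_Q$. It follows that

$$|u_i|\le b_i:=(1+2/c_0)E_Q\qquad\text{for }t_i\in Q.$$

The $b_i$ are deterministic. Put $\mathcal E=(\frac1n\sum_ib_i^2)^{1/2}$. For $w\in L^\infty$, split $y^\dagger=K(x^\dagger-K^*w)+KK^*w$ and apply (3.1) with $j=m$ and $j=2m$, respectively. By (A1) and (A3),

$$\mathcal E\le C\big(\ell^m\|x^\dagger-K^*w\|+\ell^{2m}\|w\|_{L^\infty}\big).$$

Taking the infimum over $w$ gives

$$\mathcal E\le C(\log n)^{4m}h^m\mathcal D(h^m).\tag{4.1}$$

Since $\Lambda$ grows more slowly than every power of $n$, we have $\Lambda\mathcal E\le h^{1/2}$ for large $n$. If $\mathcal E=0$, then $u=0$, and the only change below is that the terms involving $u$ vanish. We assume $\mathcal E>0$.

*Step 2: the total residual.* Let $M=\frac1n\sum_{s_i=0}|u_i|$, so that $M\le\mathcal E$. By (2.2),

$$|\rho|_1=\delta+M-\langle s,u\rangle_n+\frac2n\sum_{s_i\neq0}(s_iu_i-|\xi_i|)_+.$$

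The last term is at most $\frac2n\sum_ib_i\mathbf 1_{\{0<|\xi_i|\le b_i\}}$. By (N2) and Jensen's inequality, this has expectation at most $C\mathcal E^{1+\gamma}$.

In the term $\langle s,u\rangle_n$ we may replace $u_i$ by $\bar u_i=u_i\mathbf 1_{\{|u_i|\le b_i\}}$. On either parity class of the whole grid, the $\bar u_i$ depend only on the noise in the other class, and the $s_i$ are independent and centered. Each class therefore contributes a sum with second moment at most $\mathcal E^2/n$. Consequently,

$$|\rho|_1=\delta+M+O_P\big(n^{-1/2}\mathcal E+\mathcal E^{1+\gamma}\big).\tag{4.2}$$

*Step 3: the threshold.* We show that $G(\hat a)$ estimates $M$. Define

$$T(a)=\frac1n\sum_{s_i=0}|u_i|\mathbf 1_{\{|u_i|>a\}},\qquad \nu=\frac1n\#\{i:0<|\xi_i|\le h^{1/2}+b_i\}.$$

Then $T(a)\le\mathcal E^2/a$ for $a>0$. Also $\mathbb E\nu\le C(h^{\gamma/2}+\mathcal E^\gamma)\le Ch^{\gamma/2}$, so $\nu\le\Lambda^{-2}$ w.h.p. Separating exact and corrupted samples gives, for $0\le a\le h^{1/2}$,

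$$M-T(a)\le G(a)\le M+\nu a.\tag{4.3}$$

From $\hat a\le\Lambda G(\hat a)\le\Lambda M+\hat a/\Lambda$ we obtain $\hat a\le2\Lambda\mathcal E$ for large $n$. Hence $G(\hat a)-M\le2\mathcal E/\Lambda$.

For the opposite bound, let $a'=\Lambda^{1/2}\mathcal E\le h^{1/2}$. If $\hat a\ge a'$, then

$$M-G(\hat a)\le T(a')\le\Lambda^{-1/2}\mathcal E.$$

If $\hat a<a'$, the maximality of $\hat a$ gives $G(a')<a'/\Lambda$, and (4.3) yields

$$M-G(\hat a)\le M\le G(a')+T(a')\le2\Lambda^{-1/2}\mathcal E.$$

In all cases, $|G(\hat a)-M|\le2\Lambda^{-1/2}\mathcal E$.

Together with (4.2), this shows that $|\hat\delta-\delta|=O_P(\Lambda^{-1/2}\mathcal E)$. Since $\Lambda^{1/2}$ grows faster than every power of $\log n$, the claim follows from (4.1). ∎

### 4.3. Balancing principle.

The rule proposed in [4] fixes $\sigma>1$ and solves

$$(\sigma-1)\,|Sx_\alpha-y^\delta|_1=\frac\alpha2\|x_\alpha\|^2.\tag{4.4}$$

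It ties $\alpha$ to the amplitudes of the impulses, which by Theorem 2.2 need not affect the best parameter at all.

**Proposition 4.3.** *Assume (A1), (N1), and $\mu=\mathbb E|\xi_1|<\infty$. Let $\alpha_n$ be random solutions of (4.4) such that $x_{\alpha_n}\to x^\dagger$ in probability. Then $\alpha_n\to\bar\alpha=2(\sigma-1)\mu/\|x^\dagger\|^2$ in probability, and*

$$x^\dagger=K^*w\quad\text{for some }w\text{ with}\quad\bar\alpha\|w\|_{L^\infty}\le1-r.$$

*If (A2) also holds, then w.h.p.*

$$\frac{\|x_{\alpha_n}-x^\dagger\|}{e_{\rm opt}}\ge\frac1{2C_1Z_n\bar\alpha\|w\|_{L^\infty}}.$$

*Proof.* The residual in (4.4) differs from $\delta$ by at most $\kappa\|v_{\alpha_n}\|$, and $\delta\to\mu$. This gives the limit of $\alpha_n$.

For each $t>0$, w.h.p. $O_{\alpha_n}\subset\{i:0<|\xi_i|\le t\}$. Hence $|O_{\alpha_n}|/n\to0$ in probability. For fixed $v\in L^2$, (2.1) gives

$$\alpha_n\langle x_{\alpha_n},v\rangle\le N(-Sv)+2\kappa\|v\|\,|O_{\alpha_n}|/n.$$

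Since $Kv$ is continuous, $N(-Sv)\to(1-r)\|Kv\|_{L^1}$ in probability. Therefore $\bar\alpha\langle x^\dagger,v\rangle\le(1-r)\|Kv\|_{L^1}$ for all $v$, and the Hahn–Banach theorem provides $w$. The last assertion follows from (3.4) and (3.6). ∎

Neither $C_1$ nor $Z_n$ depends on the amplitudes. So even when the balancing principle converges, its loss factor grows at least like $1/\mu$ as the impulses are scaled down.

## 5. Examples.

The noise in [4, sect. 5] is Gaussian with probability $r$ and zero otherwise. It satisfies (N1), and (N2) with $\gamma=1$.

### 5.1. Differentiation and inverse source problem.

Up to sign, Examples 1 and 3 of [4] use $K=(-\Delta)^{-1}$ with Dirichlet conditions, for $d=1$ and $d=2$. Expansion in sine series shows that (A1)–(A3) hold with $m=2$ for $d\le3$. Thus Theorems 3.1(b) and 4.2 apply.

Under the source condition, the error of Algorithm 1 is $O_P(h^2)$ for every $r<1$. No method has a better worst-case order on $\{K^*w:\|w\|_{L^\infty}\le1\}$, even with exact samples. To see this, take $0\ne\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(0)=0$, and put $\phi=h^4\sum_i\psi((\cdot-t_i)/h)$. Then $x=-\Delta\phi=K^*\Delta^2\phi$ has a uniformly bounded source element, satisfies $Sx=0$, and has norm of order $h^2$.

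The exact solutions used in both examples are Lipschitz and piecewise smooth with kinks. They do not belong to $H^2$, and hence not to $K^*L^\infty$. By Proposition 4.3, the balancing principle does not converge to them as $h\to0$. Symmetric mollification of the odd extension at scale $\varepsilon$ gives $\mathcal D(t)\le C(\varepsilon^{3/2}+t/\varepsilon)$, and so $\mathcal D(t)\le Ct^{3/5}$. Algorithm 1 therefore converges to them with error $O_P(h^{6/5})$.

### 5.2. Inverse heat conduction.

Example 2 of [4] is a Volterra convolution with kernel $t^{-3/2}e^{-1/(4t)}/(2\sqrt\pi)$. This kernel is smooth and flat at zero, and the operator is injective by Titchmarsh's theorem. Hence (A1) holds for every $m$, and Theorem 3.1(c) applies. Assumption (A2) fails, so Theorem 4.2 does not cover this example.

The computations in [4] also discretize $x$, smooth the dual problem, and search for the best parameter on a grid. A comparison with their tables can therefore only be qualitative. Besides the two features noted in the introduction, Table 3 there shows the loss factor of the balancing principle rising from about 2 to about 15 as the amplitude is divided by nine.

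## 6. Conclusion.

For L¹ fitting of impulsive noise, the best attainable error is governed by the distance from $x^\dagger$ to a cone generated by the signs of the noise. Under the hypotheses of Theorem 3.1, the discrepancy principle attains that error with asymptotic constant one at every corruption rate below one. Under those of Theorem 4.2, the noise level it requires can be computed from the data.

The comparison is within the family $(x_\alpha)$, and it relies on the uncorrupted samples being exact. The parameters of Algorithm 1 were chosen for the asymptotic analysis and have not been tested numerically. It remains open whether a calibration with the same property exists for exponentially ill-posed problems.

## Appendix A. Proof of Lemma 3.2.

Rescale $Q$ to the unit cube. By homogeneity it suffices to consider the compact set $\Sigma=\{q\in\Pi:\|q\|_{L^\infty}=1\}$. Define $c_0>0$ by

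$$4c_0=(1-r)\min_{q\in\Sigma}\|q\|_{L^1}.$$

By (N1), $\mathbb EN_I(q)=(1-r)|I|^{-1}\sum_{i\in I}|q(t_i)|$. For either type of $I$, this is a Riemann sum that converges to $(1-r)\|q\|_{L^1}$ as $k\to\infty$, uniformly on $\Sigma$. Hence $\mathbb EN_I(q)\ge3c_0$ on $\Sigma$ for all $k\ge k_0$.

Choose a finite $c_0$-net of $\Sigma$. The summands of $N_I(q)$ are independent and lie in $[-1,1]$, and $|I|\ge2^{kd-1}$. By Hoeffding's inequality and a union bound, $N_I\ge2c_0$ on the net with probability at least $1-C\exp(-c2^{kd})$. The Lipschitz property then gives $N_I\ge c_0$ on $\Sigma$. The cases $k<k_0$ are covered by enlarging $C$. ∎
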